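# Clusters, Ties, and Thresholds

Claude

*Autonomous unpublished manuscript*

### Four ties per iteration can make the Rice–Siff algorithm exponential in the number of objects

**Abstract**

The clustering algorithm of Rice and Siff computes part of a concept lattice by repeatedly joining all nearest pairs of clusters. They proved that if no iteration has more than one tie, then the numbers of iterations and clusters are linear in the number $n$ of objects.

We determine how far this hypothesis can be relaxed. Fix $t$, allow any number of attributes, and suppose that no iteration has more than $t$ ties. The worst-case numbers of iterations and clusters are both

- $\Theta(n)$ for $t=0,1$,
- $\Theta(n^2)$ for $t=2,3$,
- $2^{\Theta(n)}$ for $t\ge 4$.

The contexts that prove the lower bounds have very many attributes. With a different method, we construct contexts with only polynomially many attributes on which the algorithm never meets more than eight ties, yet performs $2^{\Omega(n)}$ iterations and generates $2^{\Omega(n)}$ clusters. Therefore, a constant bound on the number of ties does not in general guarantee polynomial running time.

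## 1 Introduction

A concept lattice is often too large to compute or inspect. Rice and Siff [7] proposed selecting a small part of it by hierarchical clustering. Their algorithm keeps a worklist of extents and replaces the nearest pairs by their joins. When several pairs are equally near, all of them are joined. This makes the output independent of arbitrary choices, but it also allows the worklist to grow.

An iteration with $t+1$ nearest pairs is said to have $t$ *ties*. Corollary 5.6 of [7] shows that if every iteration has at most one tie, then a context with $n$ objects yields fewer than $n$ iterations and fewer than $3n$ clusters. The same paper exhibits contexts with exponentially many clusters, but those runs have at most $n$ iterations, some of which have exponentially many ties. In the reported experiments, the number of ties is usually small but sometimes exceeds one. It is therefore natural to ask whether every constant bound on the ties gives a linear, or at least a polynomial, bound on the run.

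Our main result answers this question for every constant. Linearity fails at two ties, and polynomial growth in $n$ fails at four. The second threshold comes from the smallest graph with more edges than vertices, which has four vertices and five edges. One iteration with this graph enlarges the worklist by a single cluster. The difficulty is to repeat the gain exponentially often, although a chain of extents has length at most $n$.

The paper is organized as follows. Section 2 recalls the algorithm. Section 3 states the classification (Theorem 3.1) and proves its upper bounds. Section 4 shows how to make the algorithm follow a prescribed sequence of joins and derives the lower bounds, with no restriction on the number of attributes. Section 5 gives an exponential lower bound with eight ties and polynomially many attributes (Theorem 5.1). Section 6 discusses what remains open, Section 7 describes related work, and Section 8 contains examples.

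## 2 Preliminaries

A *context* is a relation $R\subseteq\mathcal O\times\mathcal A$ between non-empty finite sets of objects and attributes. For $X\subseteq\mathcal O$, the *intent* $\sigma(X)$ is the set of attributes shared by all members of $X$, and $cl(X)$ is the set of objects having every attribute in $\sigma(X)$. The set $X$ is an *extent* if $X=cl(X)$. An extent is determined by its intent. The join of two extents is $A\vee B=cl(A\cup B)$, and its intent is $\sigma(A)\cap\sigma(B)$.

The distance between distinct extents is
$$\rho(A,B)=1-\frac{|\sigma(A)\cap\sigma(B)|}{|\sigma(A)\cup\sigma(B)|}.$$
Write $f(A)=|\sigma(A)|$ and
$$\theta(A,B)=\frac{f(A\vee B)}{f(A)+f(B)}.$$
Then $\rho=1-\theta/(1-\theta)$, so minimizing $\rho$ is the same as maximizing $\theta$.

The algorithm starts with the worklist $\mathbf C_1=\{cl(\{x\})\mid x\in\mathcal O\}$. As long as $|\mathbf C_k|>1$, iteration $k$ computes

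- the set $\mathbf E_k$ of unordered pairs of distinct members of $\mathbf C_k$ at minimum distance,
- the set $\mathbf V_k$ of extents occurring in these pairs,
- the set of *labels* $\mathbf L_k=\{A\vee B\mid\{A,B\}\in\mathbf E_k\}$,
- the next worklist $\mathbf C_{k+1}=(\mathbf C_k\setminus\mathbf V_k)\cup\mathbf L_k$.

The *clusters* are the members of $\bigcup_k\mathbf C_k$. Iteration $k$ has $|\mathbf E_k|-1$ ties. Unlike [7], we do not count the final termination test as an iteration.

Consider all contexts with at most $n$ objects on which every iteration has at most $t$ ties. Let $I_t(n)$ be the largest number of iterations and $N_t(n)$ the largest number of clusters among them. Clearly,
$$N_t(n)\le n+(t+1)I_t(n).\tag{1}$$

## 3 The Two Thresholds

**Theorem 3.1** *Let $t$ be fixed, and let the number of attributes be unrestricted.*

(a) *If $t\in\{0,1\}$, then $I_t(n)$ and $N_t(n)$ are $\Theta(n)$.*

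(b) *If $t\in\{2,3\}$, then $I_t(n)$ and $N_t(n)$ are $\Theta(n^2)$. More precisely, $n^2/18-O(n)\le I_t(n)\le n^2$.*

(c) *If $t\ge4$, then $I_t(n)$ and $N_t(n)$ are $2^{\Theta(n)}$.*

The upper bounds in (a) are Corollary 5.6 of [7]. The next lemma supplies the other upper bounds, and the proof of the theorem is completed in Section 4.

**Lemma 3.2**

(a) *Suppose that $|\mathcal O|=n$ and that each component of each graph $(\mathbf V_k,\mathbf E_k)$ contains at most one cycle. Then every worklist has at most $n$ members and there are at most $n^2$ iterations. In particular, $I_3(n)\le n^2$.*

(b) *For every $t$, $I_t(n)\le n(t+2)^{n-1}$.*

**Proof.** (a) The edges of $(\mathbf V_k,\mathbf E_k)$ can be assigned to distinct endpoints. To do so, orient each cycle cyclically, orient all other edges away from the cycle (or from a chosen root in a tree component), and assign each edge to its head. Hence $|\mathbf L_k|\le|\mathbf V_k|$, so the worklist never grows.

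Give an extent $C$ the weight $n+1-|C|\ge1$. Each label weighs at most as much as the endpoint to which its edge is assigned. Let $C$ have minimum cardinality in $\mathbf V_k$. If an edge $\{C,C'\}$ is assigned to $C$, then $C'\not\subseteq C$, so its label weighs strictly less than $C$. If no edge is assigned to $C$, then the weight of $C$ is lost. In either case, the total weight of the worklist decreases. It is initially at most $n^2$.

Finally, a simple graph with two cycles has at least five edges, so the hypothesis holds if there are at most three ties.

(b) Give $C$ the weight $(t+2)^{n-|C|}$. Assign each edge to an endpoint that is properly contained in its label. A vertex receives at most $t+1$ edges, and each of their labels has at most $1/(t+2)$ of its weight. Thus the total weight is a strictly decreasing positive integer, initially at most $n(t+2)^{n-1}$. □

## 4 Schedules

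### 4.1 Realizing a schedule

We first separate the combinatorics of joins from the arithmetic of distances. Let $\mathbf F$ be a non-empty finite antichain in a join-semilattice. A *$t$-move* on $\mathbf F$ is a non-empty set $\mathbf E$ of at most $t+1$ pairs of distinct members of $\mathbf F$ such that
$$\text{for each }\{A,B\}\in\mathbf E,\text{ the only }C\in\mathbf F\text{ with }C\le A\vee B\text{ are }A\text{ and }B.\tag{2}$$
The move removes the endpoints of these pairs and inserts their joins, again called labels.

By (2), different pairs have incomparable labels, and no surviving member lies below a label. No label lies below a surviving member, since $\mathbf F$ is an antichain. Therefore, the result is again an antichain. A *$t$-schedule* is a sequence $\mathbf F_0\to\mathbf F_1\to\dots\to\mathbf F_r$ of $r\ge0$ such moves.

The following lemma controls the entire run, including the part after the schedule has ended.

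**Lemma 4.1** *Given a $t$-schedule $\mathbf F_0\to\dots\to\mathbf F_r$, there is a context with $|\mathbf F_0|+1$ objects on which every iteration has at most $t$ ties, there are at least $r$ iterations, and there are at least $\max(r,|\mathbf F_r|)$ clusters.*

**Proof.** Say that the members of $\mathbf F_0$ are born at time $0$ and that the labels of move $k$ are born at time $k$. Everything born by time $k$ lies below some member of the antichain $\mathbf F_k$. Hence
$$\text{nothing born by time }k\text{ lies strictly above a member of }\mathbf F_k.\tag{3}$$
In particular, no element is born twice. Let $\mathbf S$ consist of all these elements and a new greatest element $\top$, born at time $r+1$. By (3), if $C<C'$ in $\mathbf S$, then $C'$ is born later than $C$.

Let $\varepsilon>0$ be a sufficiently small rational. Define $\varphi$ on $\mathbf S$ as follows:

- the members of $\mathbf F_0$ receive the distinct values $1,\dots,|\mathbf F_0|$;
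- $\varphi(A\vee B)=\varepsilon^{2^k}(\varphi(A)+\varphi(B))$ for each pair $\{A,B\}$ of move $k$;
- $\varphi(\top)=\varepsilon^{2^{r+1}}$.

By induction, an element $C$ born at time $k$ satisfies
$$\varepsilon^{2^{k+1}-2}\le\varphi(C)=O(\varepsilon^{2^k}),\tag{4}$$
where the implied constant depends only on the schedule. Thus every element born later than $C$ has value $O(\varepsilon^2)\varphi(C)$.

Working downward from $\top$, define
$$\mu(C)=\varphi(C)-\sum_{C'\in\mathbf S,\ C'>C}\mu(C').$$
Induction and (4) give $0<\mu(C)\le\varphi(C)$. Let $M$ be a common denominator of these numbers.

The objects of the context are the members of $\mathbf F_0\cup\{\top\}$. For each $C\in\mathbf S$, there are $M\mu(C)$ attributes possessed by exactly the objects $X\le C$. Each $A\in\mathbf S$ is a join of objects, and their common attributes are those associated with the elements $C\ge A$. We identify $A$ with the extent that has this intent. The identification is one-to-one, respects the joins made in the schedule, and gives $f(A)=M\varphi(A)$.

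Suppose that the worklist is $\mathbf F_{k-1}\cup\{\top\}$, where $k\le r$. The pairs of move $k$ all have $\theta=\varepsilon^{2^k}$. For any other pair, (2) and (3) show that all common upper bounds in $\mathbf S$ are born after time $k$. By (4), such a pair has
$$\theta=O\big(\varepsilon^{2^{k+1}}/\varepsilon^{2^k-2}\big)=O(\varepsilon^{2^k+2}).$$
Therefore, iteration $k$ performs exactly move $k$. This proves the bounds on the numbers of iterations and clusters.

It remains to bound the later ties. Suppose that the worklist is $\mathbf G\cup\{\top\}$ with $\emptyset\ne\mathbf G\subseteq\mathbf F_r$. By (3), every pair has join $\top$ in the context. Since $\top$ has the strictly smallest value of $\varphi$, the nearest pairs are the pairs $\{A,\top\}$ for which $A$ minimizes $\varphi$ on $\mathbf G$. Distinct elements with the same value are labels of a single move, so there are at most $t+1$ such pairs. The iteration removes these elements $A$ and keeps $\top$. The argument repeats until the algorithm stops. □

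### 4.2 Two ties

**Lemma 4.2** *For each $m\ge1$, there is a $2$-schedule with $|\mathbf F_0|=3m$ and $m(m+1)/2$ moves.*

**Proof.** Work in $\mathbb Z^3$ with the coordinatewise order, and put
$$P_{\ell,s}=(s,\,s,\,\ell-2s),\quad Q_{\ell,s}=(s+1,\,s,\,\ell-2s-1),\quad Q'_{\ell,s}=(s,\,s+1,\,\ell-2s-1).$$
These points have coordinate sum $\ell$, and
$$P_{\ell,s}\vee Q_{\ell,s}=Q_{\ell+1,s},\qquad P_{\ell,s}\vee Q'_{\ell,s}=Q'_{\ell+1,s},\qquad Q_{\ell,s}\vee Q'_{\ell,s}=P_{\ell+1,s+1}.$$

Start with the $3m$ points having $\ell=0$ and $0\le s<m$. In round $\ell=0,\dots,m-1$, take $s=m-1,m-2,\dots,\ell$ in turn. Move $(\ell,s)$ consists of the three pairs from $\{P_{\ell,s},Q_{\ell,s},Q'_{\ell,s}\}$, except that $\{Q_{\ell,s},Q'_{\ell,s}\}$ is omitted when $s=m-1$. Round $\ell$ produces exactly the points needed in the next round, together with two leftovers $Q_{\ell+1,\ell}$ and $Q'_{\ell+1,\ell}$. Both leftovers have third coordinate $-\ell$.

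We verify (2) for move $(\ell,s)$. Each of its three points exceeds the other two in one coordinate, so it is not below their join. The labels have third coordinate at most $\ell-2s\le-\ell$. Leftovers from earlier rounds have third coordinate greater than $-\ell$, and the points waiting for later moves of this round have third coordinate greater than $\ell-2s$. Finally, the points already produced in this round differ from the labels and have the same coordinate sum. Hence none of these points lies below a label. □

### 4.3 Four ties

We now work with finite sets under union. For $x\ge1$, let $\beta(x)$ be the least $n$ such that a $4$-schedule leads from $n$ singletons to a family of exactly $x$ sets. Clearly, $\beta(x)\le x$. Our aim is to show that $\beta(x)=O(\log x)$.

It is useful to track the structure of the final family as well as its size. For a non-empty antichain $\mathbf A$, let $\beta(\mathbf A)$ be the least $n$ such that a $4$-schedule leads from $n$ singletons to a family that is mapped bijectively onto $\mathbf A$ by some union-preserving map $\pi$. Then $\beta(|\mathbf A|)\le\beta(\mathbf A)\le|\mathbf A|$.

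For antichains on disjoint ground sets, define the antichain
$$\mathbf A\times\mathbf B=\{A\cup B\mid A\in\mathbf A,\ B\in\mathbf B\}.$$

**Lemma 4.3**

(a) *The function $\beta(x)$ is non-decreasing.*

(b) *If a $4$-schedule leads from $\mathbf A$ to $\mathbf A'$, then $\beta(\mathbf A')\le\beta(\mathbf A)$.*

(c) *If a $4$-schedule leads from $\mathbf B$ to $\mathbf B'$, then one leads from $\mathbf A\times\mathbf B$ to $\mathbf A\times\mathbf B'$.*

(d) *Let $\emptyset\ne\mathbf A_0\subseteq\mathbf A$, and let $g_1,\dots,g_b$ be new points, where $1\le b\le4$. Form $\mathbf A'$ by replacing each $A\in\mathbf A_0$ with $A\cup\{g_1\},\dots,A\cup\{g_b\}$. Then*
$$\beta(\mathbf A')\le\beta(\mathbf A)+b\,\beta(|\mathbf A_0|).$$

**Proof.** (a) In a simple graph with at most five edges, the number of edges exceeds the number of vertices by at most one. Thus a $4$-move enlarges a family by at most one. Let $x\le y$. If $x\le\beta(y)$, then $\beta(x)\le x\le\beta(y)$. Otherwise, a schedule from $\beta(y)$ singletons to $y$ sets passes through a family of size $x$.

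(b) Suppose that $\pi$ maps the antichain $\mathbf F$ bijectively onto $\mathbf A$. Since $C\subseteq A\cup B$ implies $\pi(C)\subseteq\pi(A)\cup\pi(B)$, every move on $\mathbf A$ lifts to a move on $\mathbf F$. The map $\pi$ is a bijection between the resulting families, so we may continue.

(c) For each $A\in\mathbf A$ in turn, perform the schedule on $\{A\}\times\mathbf B$. A label with first part $A$ contains no set with a different first part from $\mathbf A$. Hence (2) holds.

(d) Take disjoint ground sets $Z,Z_1,\dots,Z_b$. On $Z$, produce a family $\mathbf F$ that $\pi$ maps bijectively onto $\mathbf A$. On each $Z_i$, produce a family $\mathbf G_i$ of size $|\mathbf A_0|$. All sets involved are non-empty, so these schedules remain valid when run one after another on the combined family.

For each $i$, match the sets $X\in\mathbf F$ satisfying $\pi(X)\in\mathbf A_0$ bijectively with sets $G_i(X)\in\mathbf G_i$. For each such $X$ in turn, make the move consisting of the $b$ pairs $\{X,G_i(X)\}$. The label $X\cup G_i(X)$ contains no other member of $\mathbf F\cup\mathbf G_1\cup\dots\cup\mathbf G_b$, and hence no label of an earlier move of this kind. Thus (2) holds. Extend $\pi$ by sending every non-empty subset of $Z_i$ to $\{g_i\}$. It maps the final family bijectively onto $\mathbf A'$. □

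The first application amplifies the gain from four sets to five.

**Lemma 4.4** *For every $\alpha>0$, $\beta(x)=O(x^\alpha)$.*

**Proof.** Let $\mathbf A_k$ be the product of $k$ families, each consisting of four singletons. By Lemma 4.3(d), $\beta(\mathbf A_{i+1})\le\beta(\mathbf A_i)+4\beta(4^i)$. Hence $\beta(\mathbf A_k)\le4k\,\beta(4^{k-1})$.

Any five of the six pairs of four singletons form a $4$-move. Apply this move in each factor, using Lemma 4.3(b) and (c). This gives
$$\beta(5^k)\le4k\,\beta(4^{k-1}).$$
Take $k=\lceil\log_5x\rceil$, so that $4^{k-1}\le x^{\log_54}$. Since $\log_54<0.9$, a bound $\beta(x)=O(x^\alpha)$ implies the bound $\beta(x)=O(x^{0.9\alpha})$. Start with $\alpha=1$ and repeat. □

This estimate makes auxiliary sets cheap. We can now square the number of sets produced while little more than doubling the number of singletons.

**Lemma 4.5** *For $x\ge2$, $\beta(x)=O(\log x)$.*

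**Proof.** Let $n=\beta(x)\ge2$ and $h=\lceil\log_2n\rceil$. We claim that
$$\beta(x^2)\le2n+2h\,\beta(2n^2).\tag{5}$$

Choose a binary tree of height $h$ with $n$ leaves in which every internal node has two children. Describe a node by the set of pairs (depth, direction) along its path from the root. The descriptions $H_k$ of the leaves, indexed by $k\in\mathbb Z_n$, form an antichain.

Start with $2n$ singletons $\{y_i\}$ and $\{y'_i\}$, $i\in\mathbb Z_n$. Apply Lemma 4.3(d) with $b=2$ once for each depth, splitting the sets that correspond to internal nodes at that depth. At most $2n^2$ sets are split each time. We obtain the antichain
$$\mathbf A=\{\{y_i\}\cup H_k,\ \{y'_i\}\cup H_k\mid i,k\in\mathbb Z_n\},$$
and $\beta(\mathbf A)$ is at most the right side of (5).

For each $(i,j)\in\mathbb Z_n^2$ in turn, join $\{y_i\}\cup H_{i+j}$ with $\{y'_j\}\cup H_{i+j}$. Every member of $\mathbf A$ is used once. A current set contained in the label must have leaf description $H_{i+j}$, and its other points must lie in $\{y_i,y'_j\}$. It is therefore one of the two sets being joined, so (2) holds.

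Deleting the leaf descriptions preserves unions. It maps the resulting family bijectively onto $\{\{y_i,y'_j\}\mid i,j\in\mathbb Z_n\}$, the product of two families of $n$ singletons. By Lemma 4.3(b) and (c), each factor can now be expanded to $x$ sets. This establishes (5).

By Lemma 4.4 and (5), there is a constant $c$ such that $\beta(x^2)\le2\beta(x)+c\sqrt{\beta(x)}$. The numbers $u_i=\sqrt{\beta(2^{2^i})}$ therefore satisfy $u_{i+1}\le\sqrt2\,u_i+c$. Hence $u_i=O(2^{i/2})$ and $\beta(2^{2^i})=O(2^i)$. The result follows from Lemma 4.3(a). □

**Proof of Theorem 3.1** The upper bounds follow from [7, Corollary 5.6], Lemma 3.2, and (1).

For the lower bounds, note that $I_t$ and $N_t$ are non-decreasing in $t$, and apply Lemma 4.1. For (a), start with $n-1$ singletons and add them one at a time to a growing set. This is a $0$-schedule with $n-2$ moves. For (b), use Lemma 4.2 with $m=\lfloor(n-1)/3\rfloor$. For (c), Lemma 4.5 provides a $4$-schedule from at most $n-1$ singletons to $2^{\Omega(n)}$ sets. Hence $N_4(n)=2^{\Omega(n)}$, and (1) gives $I_4(n)=2^{\Omega(n)}$. □

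## 5 Contexts of Polynomial Size

Lemma 4.1 uses a new distance for every move. A context has only $O(|\mathcal A|^2)$ distinct distances, so that method cannot give a run that is superpolynomial in the size of the context. In this section, the algorithm is instead made to traverse a binary tree in depth-first order, using the same distances many times.

**Theorem 5.1** *For each $D\ge1$, there is a context with $n=9D+1$ objects and $n^{O(1)}$ attributes on which*

(a) *every iteration has at most eight ties,*

(b) *there are exactly $15\cdot2^D-6D-15$ iterations and at least $2^D$ clusters,*

(c) *every worklist has $O(n^2)$ members.*

The proof uses four lemmas. The first lets a polynomial of bounded degree decide which pairs are nearest.

### 5.1 Prescribing priorities

Let $U$ be a finite set with $|U|\ge2$. An *integer polynomial of degree at most $d$* on $\mathcal P(U)$ is a function $p(X)=\sum_{S\subseteq X}p_S$, where the $p_S$ are integers that vanish for $|S|>d$. Put $\|p\|=\sum_S|p_S|$. We write $[\cdot]$ for the indicator of a statement and $X+u$ for $X\cup\{u\}$.

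Two sets form a *cover pair* if one is obtained from the other by adding one point. They are *neighbours* if $|X|=|Y|=|X\cup Y|-1$.

**Lemma 5.2** *Fix $d\ge2$. Let $p$ be an integer polynomial of degree at most $d$, and let $\emptyset\ne\mathcal O\subseteq\mathcal P(U)$. There is a context with object set $\mathcal O$ and $(|U|+\|p\|)^{O(1)}$ attributes that has the following properties.*

(a) *Its non-empty extents can be identified with the unions of non-empty subfamilies of $\mathcal O$. The closure of an object $X$ is identified with $X$, and joins are unions.*

(b) *Let $\mathbf F$ be a family of such unions with no cover pair, and let $\mathbf E$ be a non-empty set of pairs of neighbours in $\mathbf F$. Then $\mathbf E$ is exactly the set of nearest pairs of $\mathbf F$, provided that*

- *the unions of the pairs in $\mathbf E$ all have the same size and the same value $v$ of $p$,*
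- *every other pair of neighbours $X,Y\in\mathbf F$ has $p(X\cup Y)>v$, and*
- *every endpoint of a pair in $\mathbf E$ maximizes $p$ on $\mathbf F$.*

**Proof.** Let $c$ be a sufficiently large integer constant, and put $q=c(|U|^{d+1}+\|p\|)$. For $S,W\subseteq U$ of size at most $d$, define
$$e_S=(-1)^{|S|}q^{2(d-|S|)+1}-p_S,\qquad \mu(W)=(-1)^{|W|}\sum_{S\supseteq W,\ |S|\le d}e_S.$$
Each $\mu(W)$ is a positive integer, because
$$\mu(W)\ge q^{2(d-|W|)+1}\Big(1-\sum_{i\ge1}(|U|/q^2)^i\Big)-\|p\|\ge q/2-\|p\|>0.$$
For each $W$, introduce $\mu(W)$ attributes possessed by exactly the objects disjoint from $W$.

The intent of a family of objects with union $X$ consists of the attributes for which $W\cap X=\emptyset$. It determines $X$, since all singletons occur among the sets $W$. This proves (a).

Using the identity $[S\subseteq X]=\sum_{W\subseteq S}(-1)^{|W|}[W\cap X=\emptyset]$, we find that this intent has size
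$$f(X)=\sum_{S\subseteq X,\ |S|\le d}e_S=\sum_{i=0}^d(-1)^iq^{2(d-i)+1}\binom{|X|}{i}-p(X).\tag{6}$$
Taking $X=\emptyset$ shows that there are at most $2q^{2d+1}$ attributes.

Put $M=q^{2d+1}$ and $\gamma=1-q^{-2}$. The last sum in (6) is a truncated binomial expansion of $M\gamma^{|X|}$, with error at most $|U|^{d+1}/q$. Thus
$$f(X)=M\gamma^{|X|}-p(X)+O(1/c)=M(1+O(1/q)).\tag{7}$$
Here and below, the implied constants are absolute.

For distinct $X,Y\in\mathbf F$ with union $Z$, define
$$\Delta=\gamma(f(X)+f(Y))-2f(Z),\qquad \Delta^*=\frac{2M\Delta}{f(X)+f(Y)}=4M\Big(\frac\gamma2-\theta(X,Y)\Big).$$
The nearest pairs are those that minimize $\Delta^*$. Put $i=|Z\setminus X|$, $j=|Z\setminus Y|$, and $\kappa=2p(Z)-p(X)-p(Y)$. Then $|\kappa|\le4\|p\|\le 4q/c$, and (7) gives
$$\Delta=M\gamma^{|Z|}(\gamma^{1-i}+\gamma^{1-j}-2)+\kappa+O(1/c),\qquad \Delta^*=\Delta\,(1+O(1/q)).$$
For neighbours, $i=j=1$, so $\Delta^*=\kappa+O(1/c)$.

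For any other pair, $\max(i,j)\ge2$, since there are no cover pairs. Therefore,
$$\gamma^{1-i}+\gamma^{1-j}-2\ge\gamma+\gamma^{-1}-2\ge q^{-4}.$$
Since $\gamma^{|Z|}\ge1/2$ and $M\ge q^5$, such a pair has $\Delta^*\ge q/4$. It is farther apart than every pair of neighbours.

By the hypotheses and (6), all pairs in $\mathbf E$ have exactly the same values of $\theta$ and $\kappa$. For all other neighbours, $\kappa$ is larger by at least $2$. This proves (b). □

### 5.2 The construction

Put $m=3D$. The set $U$ is the disjoint union of the *cells*
$$U_j=\{x_j,y_j,z_j\}\quad(1\le j\le m),\qquad U_{m+1}=\{z_{m+1}\}.$$
Group the points $z_j$ into *blocks*. For $1\le s\le D$, write $(a_s,b_s,c_s)=(z_{3s-2},z_{3s-1},z_{3s})$ and $M_s=\{a_s,b_s,c_s\}$. Let $M_{D+1}=\{z_{m+1}\}$. Define
$$T_j=\{x_i,y_i\mid i<j\},\qquad Z_s=T_{m+1}\cup M_s\cup\dots\cup M_{D+1}.$$

Let $w$ be a binary word of length $r\le D$. Form $K_w$ by taking, for each $i\le r$, the pair $\{a_i,b_i\}$ if $w_i=0$ and the pair $\{b_i,c_i\}$ if $w_i=1$. Define
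$$\mathbf U(w,j)=\{(K_w\cup T_j)+u\mid u\in U_j\},\qquad \mathbf T(w)=\bigcup_{j=3r+1}^{m+1}\mathbf U(w,j),\qquad F_w=K_w\cup Z_{r+1}.$$
We call $\mathbf T(w)$ the *tape* of $w$ and $F_w$ its *final set*. If $r=D$, then $\mathbf T(w)=\{F_w\}$.

The objects are the $9D+1$ members of the tape of the empty word. The algorithm will convert $\mathbf T(w)$ into $\mathbf T(w0)\cup\mathbf T(w1)$, process these two tapes one after the other, and then join $F_{w0}$ and $F_{w1}$ to obtain $F_w$.

For $X\subseteq U$, let

- $h_j(X)=1$ if $X$ contains exactly one of $x_j,y_j$, and $h_j(X)=0$ otherwise,
- $\nu(X)$ be $\sum_{j\le m}h_j(X)$ plus the number of blocks that meet $X$ in exactly one point,
- $\lambda(X)$ be the number of $s\le D$ with $X\cap M_s=\{a_s,b_s\}$.

With $H=m(D+1)+1$, define
$$\begin{aligned}p(X)={}&\sum_{j=1}^m h_j(X)\,[X\cap M_{\lceil j/3\rceil}\ne\emptyset]\,\big(j+m(D-\lambda(X))\big)\\&+H\,(\nu(X)-1)(\nu(X)-2)+H\sum_{s=1}^D[a_s,c_s\in X]\,|Z_s\setminus X|.\end{aligned}\tag{8}$$
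This is an integer polynomial of degree at most $8$ with $\|p\|=D^{O(1)}$. We use the context given by Lemma 5.2.

Every summand in (8) is non-negative. Call $X$ *heavy* if $p(X)\ge H$. In particular, $X$ is heavy if $\nu(X)\notin\{1,2\}$, or if it contains $a_s$ and $c_s$ but not all of $Z_s$.

For $1\le j\le m$, put
$$\omega_j(w)=j+m(D-\lambda(K_w)).$$
Then $0<\omega_j(w)<H$. Note that $\lambda(K_w)$ is the number of zeros in $w$.

**Lemma 5.3** *The function $p$ vanishes on all final sets and on all members of tapes. All members of tapes have odd size. Two neighbours in $\mathbf T(w)$ belong to the same $\mathbf U(w,j)$ with $j\le m$, and their union has $p\ge\omega_j(w)$.*

**Proof.** Let $r=|w|$. A member of $\mathbf U(w,j)\subseteq\mathbf T(w)$ has size $2r+2j-1$, has $\nu=1$, and contains no pair $\{a_s,c_s\}$. It has $h_i=0$ for $i\ne j$, and if $h_j=1$, it misses $M_{\lceil j/3\rceil}$. Hence $p=0$. The set $F_w$ has $\nu=1$ and all $h_j=0$, and it contains $Z_s$ whenever it contains $a_s$ and $c_s$. Hence $p(F_w)=0$.

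Neighbours have equal sizes, so they belong to the same $\mathbf U(w,j)$. If their union contains both $x_j$ and $y_j$, it has $\nu=0$ and is heavy. Otherwise, it contains $z_j$ and exactly one of $x_j,y_j$, so term $j$ of the first sum in (8) equals $\omega_j(w)$. □

While $\mathbf T(w)$ is being processed, the rest of the worklist will be the following family $\mathbf B(w)$. It has one *piece* for each $1\le i\le|w|$. If the prefix of $w$ of length $i$ is $w'0$, then piece $i$ is $\mathbf T(w'1)$. If this prefix is $w'1$, then piece $i$ is $\{F_{w'0}\}$. The next lemma shows that these sets do not interfere.

**Lemma 5.4** *Let $|w|=r<D$. Suppose that each member of $\mathbf F$ meets $M_1\cup\dots\cup M_r$ in $K_w$ and does not contain $M_{r+1}$. Then no cover pair in $\mathbf F\cup\mathbf B(w)$ involves a member of $\mathbf B(w)$. Moreover, any neighbours $X\in\mathbf B(w)$ and $Y\in\mathbf F\cup\mathbf B(w)$ satisfy $p(X\cup Y)>\omega_m(w)$.*

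**Proof.** Two sets in the same piece belong to a tape $\mathbf T(w'1)$, where $w'1$ has fewer zeros than $w$. Their sizes are odd, so they do not form a cover pair. If they are neighbours, Lemma 5.3 shows that their union has $p\ge\omega_1(w'1)>\omega_m(w)$.

Otherwise, we may assume that $X$ lies in piece $i$ and that $Y$ lies in a later piece or in $\mathbf F$. They meet $M_i$ in $\{a_i,b_i\}$ and $\{b_i,c_i\}$, in some order, so they are incomparable. Also, $Y$ does not contain $M_{i+1}$. If they are neighbours, then $X\cup Y$ is obtained by adding a point of $M_i$ to $Y$. It contains $a_i$ and $c_i$ but not all of $Z_i$, so it is heavy. □

**Lemma 5.5** *Let $|w|=r<D$. Starting from the worklist $\mathbf T(w)\cup\mathbf B(w)$, the algorithm reaches $\mathbf T(w0)\cup\mathbf T(w1)\cup\mathbf B(w)$ after $6(D-r)+2$ iterations. Each of them has at most nine nearest pairs.*

**Proof.** Put $s=r+1$. For $3s-2\le j\le m+1$, define
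$$Y_j=K_w\cup T_j,\qquad S_j=\{z_i\in M_s\mid i\le j\},\qquad G_j=U_j\setminus M_s.$$
Both $S_j$ and $G_j$ have between one and three points. Define the families
$$\begin{aligned}\mathbf P_j&=\{Y_j+u\mid u\in S_j\cup G_j\},\\ \mathbf Q_j&=\{Y_j+z+u\mid z\in S_j,\ u\in G_j\},\\ \mathbf R_j&=\bigcup_{i>j}\mathbf U(w,i)\ \cup\bigcup_{3s<i<j}\big(\mathbf U(w0,i)\cup\mathbf U(w1,i)\big).\end{aligned}$$
Then $\mathbf P_{3s-2}\cup\mathbf R_{3s-2}=\mathbf T(w)$. We show that the algorithm leaves $\mathbf B(w)$ unchanged and performs the two iterations
$$\mathbf P_j\cup\mathbf R_j\ \longrightarrow\ \mathbf Q_j\cup\mathbf R_j\ \longrightarrow\ \mathbf P_{j+1}\cup\mathbf R_{j+1},\tag{9}$$
where the last family is read as $\mathbf T(w0)\cup\mathbf T(w1)$ if $j=m+1$. There are $3(D-r)+1$ values of $j$, which gives the stated count.

Put $v_j=\omega_j(w)$ if $j\le3s$, and $v_j=0$ otherwise. By (8), the members of $\mathbf P_j\cup\mathbf R_j$ have odd size and $p=0$. The members of $\mathbf Q_j$ have even size and $p=v_j$. Recall that $p=0$ on $\mathbf B(w)$.

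We apply Lemma 5.2(b) with $v=v_j$ for the first iteration and $v=0$ for the second. Both values are at most $\omega_m(w)$, so Lemma 5.4 deals with every pair involving $\mathbf B(w)$.

*Neighbours within $\mathbf R_j$.* The sets with index $i>j$ have size at least $|Y_j|+3$, while those with $i<j$ have size at most $|Y_j|+1$. Hence neighbours are of the same kind. For the first kind, Lemma 5.3 gives a union with $p\ge\omega_i(w)>v_j$. The second kind occurs only if $v_j=0$. Neighbours in the same tape then have a union with $p>0$. Neighbours in different tapes have a heavy union, since it contains $a_s$ and $c_s$ but not $z_{m+1}$. Thus all these unions have $p>v_j$.

*The first iteration.* By parity, $\mathbf P_j\cup\mathbf R_j$ has no cover pair. Let $\mathbf E$ consist of the pairs $\{Y_j+z,\,Y_j+u\}$ with $z\in S_j$ and $u\in G_j$. There are at most nine. Their endpoints are all of $\mathbf P_j$, and their unions form $\mathbf Q_j$. The other neighbours involving $\mathbf P_j$ are as follows.

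- Both sets lie in $\mathbf P_j$, and the two added points are in $S_j$ or are $x_j,y_j$. The union has $\nu=0$ and is heavy.
- Both sets lie in $\mathbf P_j$, and the added points are $z_j\in G_j$ and one of $x_j,y_j$. Then $j>3s$, and the union has $p>0=v_j$ by Lemma 5.3.
- One set lies in $\mathbf R_j$. By size, it belongs to $\mathbf U(w',j-1)$ with $w'\in\{w0,w1\}$. The union contains $K_{w'}\cup T_j$ and has the same size as this set, so they are equal. Again $\nu=0$.

Therefore, Lemma 5.2(b) gives the first iteration in (9).

*The second iteration.* By size, a cover pair in $\mathbf Q_j\cup\mathbf R_j$ would place a member of $\mathbf Q_j$ below a member of $\mathbf U(w,j+1)$, or above a member of $\mathbf U(w0,j-1)\cup\mathbf U(w1,j-1)$. The first is impossible because the sets in $\mathbf U(w,j+1)$ miss $S_j$. The second is impossible because a member of $\mathbf Q_j$ has only one point of $M_s$.

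No member of $\mathbf Q_j$ has a neighbour in $\mathbf R_j$, by parity. Two neighbours in $\mathbf Q_j$ share either $z$ or $u$, so their union is one of the following.

- $Y_j+z+x_j+y_j=Y_{j+1}+z$, where $j\le m$. Here $p=0$.
- $Y_j+z+z_j+u$, where $3s<j\le m$ and $u\in\{x_j,y_j\}$. Here $\nu=3$, so the union is heavy.
- $Y_j+z+z'+u$ with $z,z'\in S_j$, where $j\le3s$. Here $u\in\{x_j,y_j\}$, so the first sum in (8) is positive.
- $Y_j+a_s+c_s+u$, where $j>3s$. This set misses $b_s$, so it is heavy.
- $Y_j+a_s+b_s+u$ or $Y_j+b_s+c_s+u$, where $j>3s$. These are the members of $\mathbf U(w0,j)\cup\mathbf U(w1,j)$, and $p=0$.

Let $\mathbf E$ consist of the pairs in the first and last cases. There are at most $3+6$ of them. Every member of $\mathbf Q_j$ is an endpoint, by the first case if $j\le3s$ and by the last case otherwise. These endpoints maximize $p$ on the worklist, so Lemma 5.2(b) applies. Since $S_j\cup U_{j+1}=S_{j+1}\cup G_{j+1}$ for $j\le m$, the result is the last family in (9). □

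**Proof of Theorem 5.1** We prove by downward induction on $|w|$ that the algorithm transforms $\mathbf T(w)\cup\mathbf B(w)$ into $\{F_w\}\cup\mathbf B(w)$ with at most eight ties on each iteration. For $|w|=D$, there is nothing to do.

For $|w|<D$, Lemma 5.5 leads to
$$\mathbf T(w0)\cup\mathbf T(w1)\cup\mathbf B(w)=\mathbf T(w0)\cup\mathbf B(w0).$$
By induction, this becomes $\{F_{w0}\}\cup\mathbf B(w0)=\mathbf T(w1)\cup\mathbf B(w1)$, which in turn becomes $\{F_{w0},F_{w1}\}\cup\mathbf B(w)$. The sets $F_{w0}$ and $F_{w1}$ are neighbours with union $F_w$, and $p(F_w)=0$. By Lemmas 5.2 and 5.4, they are the unique nearest pair. Joining them completes the induction.

For the empty word, $\mathbf B(w)$ is empty, so we have described the entire run. This proves (a). The $2^D$ final sets with $|w|=D$ are distinct clusters, and the number of iterations is
$$\sum_{r=0}^{D-1}2^r\big(6(D-r)+3\big)=15\cdot2^D-6D-15.$$
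This proves (b). Finally, $\mathbf B(w)$ has at most $D$ pieces of size $O(D)$, and the families in (9) have size $O(D)$. This proves (c). □

## 6 Discussion

Theorem 3.1 shows that one tie is the most that can be allowed in the linear bounds of [7, Corollary 5.6]. Three ties are the most that can be allowed in any bound that is polynomial in the number of objects alone. With at most three ties, Lemma 3.2 also shows that the algorithm runs in time polynomial in the size of the context. Theorem 5.1 shows that this fails with eight ties, even when the worklist remains small throughout the run.

We have not located the threshold for contexts of polynomial size. For $4\le t\le7$, it remains open whether at most $t$ ties per iteration forces a running time polynomial in $|\mathcal O|+|\mathcal A|$. We have also not determined the base of the exponential in Theorem 3.1(c), and the polynomial in Theorem 5.1 has a large degree that we have not tried to reduce.

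These worst-case results are consistent with the good experimental behavior reported in [7], where one run on cancer data has as many as 13 ties on an iteration. They show that a bound of that size on the ties cannot by itself explain the behavior.

The proof of Lemma 3.2(a) never uses the distance, so it also suggests a safeguard. If each iteration joins only a non-empty selection of nearest pairs with at most one cycle in each component, then the algorithm stops within $n^2$ iterations on every context. The price is a rule for making the selection.

## 7 Related Work

The closest work is [7], which is the source of the algorithm, the graph of nearest pairs, and the tie parameter. It proves the linear upper bounds in Theorem 3.1(a), and its exponential examples use an unbounded number of ties. We know of no published bounds for a fixed number of ties greater than one. Krajči [4] adapted the algorithm to fuzzy concepts. General background on concept lattices is found in [3].

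Ties have also been studied in classical hierarchical clustering. Fernández and Gómez [2] remove the dependence on tie-breaking by merging a whole group of tied clusters at once. Their clusters remain a partition, so the growth studied here cannot occur.

Two ideas in our proofs have well-known precedents. First, Lemmas 4.1 and 5.2 recover attribute multiplicities from prescribed intent sizes by Möbius inversion [6]. The same inclusion–exclusion relations are used for itemset supports in [1]. Second, Theorem 5.1 makes each stage of a construction run the next stage twice. This pattern appears in Vattani's exponential lower bound for $k$-means [8] and in the bound of Manthey and van Rhijn for the Hartigan–Wong method [5]. Those methods can move a point out of a cluster and thereby reset a gadget. A join never removes an object, which is why Lemma 5.5 copies the remaining tape before it is used.

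## 8 Examples

**Example 8.1** In the following context, the pair $\{3,4\}$ is at distance $1$ and the other five pairs of objects are at distance $4/5$.

| | a | b | c | d | e | f | g |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 |
| 2 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |
| 3 | 0 | 1 | 0 | 1 | 0 | 1 | 0 |
| 4 | 0 | 0 | 1 | 0 | 1 | 0 | 1 |

The first iteration has four ties and replaces four clusters by five. This is the move used in Lemma 4.4. On the second iteration, all ten pairs are at distance $1$, so there are nine ties. The extra object $\top$ and the separated weights in Lemma 4.1 prevent such an ending.

**Example 8.2** Corollary 5.5 of [7] replaces the bound on ties by the hypothesis that $|\mathbf L_k|<|\mathbf V_k|$ on every iteration, and obtains fewer than $n^2$ clusters. Under this hypothesis, the exact maximum is $n(n+1)/2$, so the conclusion cannot be made linear.

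For the upper bound, the worklist shrinks on each iteration, so $|\mathbf L_k|<|\mathbf C_k|\le n-k+1$. There are therefore at most $n+\sum_{k=1}^{n-1}(n-k)=n(n+1)/2$ clusters.

For equality, take the interordinal scale [3], whose objects are $1,\dots,n$ and whose attributes are "$\le j$" and "$\ge j$" for $1\le j\le n$. Its non-empty extents are the intervals, and an interval with $k$ points has $n+2-k$ attributes. Among intervals with $k$ points, $\theta$ is largest exactly when the join has $k+1$ points. By induction, $\mathbf C_k$ consists of all intervals with $k$ points. Hence $|\mathbf L_k|=n-k<|\mathbf V_k|$, and all $n(n+1)/2$ intervals are generated.
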